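# GROWTH OF THE RESOLVENT PARAMETERS AND THE DEMICONTRACTIVITY THRESHOLD OF A HYBRID STEEPEST-DESCENT SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hybrid steepest-descent scheme of Arfat, Khan and Kumam, in which a Mann step with parameter $\gamma$ relaxes the composition of split equilibrium steps with demiclosed $\eta$-demicontractive mappings satisfying the endpoint condition. Let $\eta^*$ be the supremum of the constants $\eta$ for which the scheme converges strongly on every consistent problem with monotone bifunctions and a smooth strongly convex objective. We show that $\eta^*$ depends on the growth of the resolvent parameters $m_n$. For constant $\gamma\in(0,1)$ and $\inf m_n>0$,
$$\frac{1}{K+(1-\gamma)^{-1}}\le\eta^*\le\min\Big\{\frac1K,\,1-\gamma\Big\},$$
where $K\ge1$ is an explicit constant of the split steps. The lower bound is the one given by known composition rules. A nondecreasing sequence $(m_n)$ improves on it if and only if $\liminf m_{n+N}/m_n>1$ for some $N$. The upper bound is attained when $m_{n+1}/m_n\to\infty$ and, if $\gamma\ge1-1/K$, only then. A planar example shows that the original convergence theorem, which does not restrict $\eta$, is false.

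**Key Words and Phrases:** Hybrid steepest descent method, split equilibrium problem, demicontractive mapping, resolvent parameter, strong convergence, Hilbert space.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15, 90C25.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $\Phi:\mathcal H\to\mathbb R$ is a strongly convex function with Lipschitz gradient $\Phi'$. For a nonempty closed convex set $\Pi\subseteq\mathcal H$, consider the problem
$$\text{find }\bar u\in\Pi\text{ such that }\Phi(\bar u)=\inf\Phi(\Pi).\tag{1.1}$$
Yamada's hybrid steepest-descent method [14] solves (1.1) when $\Pi$ is the fixed point set of a nonexpansive mapping. In 2008, Maingé [7] treated demicontractive mappings by inserting a Mann step.

In 2025, Arfat, Khan and Kumam [1] considered the set $\Pi$ of common fixed points of finitely many $\eta$-demicontractive multivalued mappings $S_j$ that also solve a split equilibrium problem, $\ell\bar u\in EP(G_1)$ and $\bar u\in EP(G_2)$. We number the bifunctions in their order of use, which reverses the numbering of [1]. With $T^G_m$ the resolvent of $G$, their scheme is
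$$\begin{cases}x_n=t_n-\alpha_n\Phi'(t_n),\\ y_n=T^{G_2}_{m_n}\big(I-\hbar\ell^*(I-T^{G_1}_{m_n})\ell\big)x_n,\\ t_{n+1}=(1-\gamma_n)x_n+\gamma_n\sum_j\mu_jw_n^{(j)},\qquad w_n^{(j)}\in S_jy_n.\end{cases}\tag{1.2}$$
The mappings $S_j$ are evaluated at $y_n$, but the Mann step starts from $x_n$. It therefore relaxes the whole composition, which need not be demicontractive. Theorem 3.4 of [1] asserts convergence with no condition on $\eta$. However, the term containing $\eta$ is lost in the last line of [1, (2.4)], and Example 4.1 below contradicts the theorem.

A sufficient condition follows from the composition rules of Combettes and Yamada [5], Bartz, Dao and Phan [2], and Cegielski [3]. Put $s=\hbar\|\ell\|^2$ and $K=2/(2-s)$. By [3, Theorem 3.8 and Proposition 2.11], the Mann iteration of the composition with $\gamma_n\equiv\gamma$ is covered when
$$\eta<\eta_-:=\frac1{K+(1-\gamma)^{-1}}.\tag{1.3}$$
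Cegielski also shows that the constant in his composition rule is optimal. These rules concern a single step, so they do not involve $m_n$, and [1] requires only $\liminf m_n>0$. It is classical that $m_n\to\infty$ can speed up the proximal point algorithm [9], and Sulaver [11] recently determined how fast $m_n$ may tend to zero in a viscosity scheme. Neither result concerns the range of $\eta$. This leads to the following question.

*Can the choice of $(m_n)$ alone make (1.2) converge beyond (1.3) for all monotone bifunctions? If so, how far, and for which sequences?*

It can. Let $\eta^*$ be the supremum of the constants $\eta$ for which convergence holds for all data (Definition 4.3), and put
$$\eta_+:=\frac1{\max\{K,(1-\gamma)^{-1}\}},\tag{1.4}$$
so that the sum in (1.3) is replaced by a maximum. For constant $\gamma$ and $\inf m_n>0$, Theorem 4.7 gives the following.

- We always have $\eta_-\le\eta^*\le\eta_+$.
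- For nondecreasing $(m_n)$, we have $\eta^*>\eta_-$ exactly when $\liminf m_{n+N}/m_n>1$ for some $N$. Thus polynomial growth gains nothing, whereas $m_n=q^n$ gains something for every $q>1$.
- Every $\eta<\eta_+$ is reached by $m_n=q^n$ with $q$ large.
- If $\gamma\ge1-1/K$, then $\eta^*=\eta_+$ exactly when $m_{n+1}/m_n\to\infty$.

Under the conditions $s<1$ and $\gamma<1/2$ of [1], we have $\eta_-<1/2<\eta_+$. We prove the results for any finite number of split equilibrium constraints.

An enlarged parameter range is known for Douglas–Rachford splitting when one operator is a subdifferential; see Nilsson, Åkerman and Giselsson [8]. We assume no such structure. Our proof uses storage functions in the sense of Willems [12] and, as in the multiplier method of Zames and Falb [15], tests the current iterate against an average of past residuals. For a fixed vector-valued operator that method needs a gradient [10], and time variation of a gain is usually treated as a perturbation to be bounded [6]. Here the time variation replaces the gradient assumption. To our knowledge, this effect has not been observed before.

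Section 2 sets up the scheme and proves an inequality for its residuals. Section 3 contains the convergence theorems. Section 4 gives the counterexamples and the results on $\eta^*$.

## 2. Preliminaries

For $\theta\in[0,1)$ and $w,y\in\mathcal H$, write
$$\sigma_\theta(w,y):=\|w\|^2-\|y\|^2-\theta\|w-y\|^2=2\langle w-y,y\rangle+(1-\theta)\|w-y\|^2.$$

**Definition 2.1.** Let $\mathcal D\subseteq\mathcal H$ be nonempty, closed and convex, and let $S$ map $\mathcal D$ to nonempty subsets of $\mathcal H$, with $Fix(S)=\{p:p\in Sp\}\neq\emptyset$. We call $S$ *$\eta$-demicontractive*, where $\eta\in[0,1)$, if
$$\sigma_\eta(w-p,v-p)\le0\quad\text{for all }v\in\mathcal D,\ w\in Sv,\ p\in Fix(S).\tag{2.1}$$
We say that $I-S$ is *demiclosed at $0$* if $v_n\rightharpoonup v$, $w_n\in Sv_n$ and $w_n-v_n\to0$ imply $v\in Fix(S)$.

Inequality (2.1) follows from the usual definition with the Hausdorff metric together with the endpoint condition $Sp=\{p\}$ on $Fix(S)$. For single-valued mappings, which are the only ones in our counterexamples, it agrees with the definition in [1]. It exhibits $Fix(S)$ as the intersection of $\mathcal D$ with a family of closed half-spaces, so $Fix(S)$ is closed and convex.

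**Assumption 2.2.** The set $Q$ is a nonempty closed convex subset of a real Hilbert space, and $G:Q\times Q\to\mathbb R$ satisfies, for all $x,y,z\in Q$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Let $EP(G)=\{x\in Q:G(x,y)\ge0\text{ for all }y\in Q\}$. By [4], for every $v$ and $m>0$ there is a unique $z=T^G_mv\in Q$ such that $mG(z,y)\ge\langle v-z,y-z\rangle$ for all $y\in Q$. Moreover, $Fix(T_m^G)=EP(G)$, and this set is closed and convex.

**Lemma 2.3.** *Let Assumption 2.2 hold.*

*(1) If $z=T^G_mv$ and $z'=T^G_{m'}v'$, then $\big\langle\frac{v-z}{m}-\frac{v'-z'}{m'},\,z-z'\big\rangle\ge0$.*

*(2) If $z_n=T^G_{m_n}v_n\rightharpoonup z$, $v_n-z_n\to0$ and $\inf m_n>0$, then $z\in EP(G)$.*

*Proof.* For (1), test the inequality defining $z$ at $z'$ and the one defining $z'$ at $z$, and use (A2). For (2), apply (1) to $z_n$ and $T_1^Gz$ and pass to the limit. This gives $\|z-T_1^Gz\|^2\le0$. ∎

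**Lemma 2.4** ([13]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\lambda_n)V_n+\lambda_n\delta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup\delta_n\le0$. Then $V_n\to0$.*

We now state the scheme. Fix $k\ge1$ and $s_1,\dots,s_k\in(0,2)$ with $s_k=1$, and put
$$\kappa_i=\frac{s_i}{2-s_i},\qquad K=\sum_{i=1}^k\kappa_i\ge1.$$
For each $i$, let $G_i$ satisfy Assumption 2.2 on $Q_i\subseteq\mathcal H_i$. Let $\ell_i:\mathcal H\to\mathcal H_i$ be bounded and linear, and let $\hbar_i>0$ satisfy $\hbar_i\|\ell_i\|^2\le s_i$. For the last index we take $\mathcal H_k=\mathcal H$, $Q_k=\mathcal D$, $\ell_k=I$ and $\hbar_k=1$. Put $U_{i,m}=I-\hbar_i\ell_i^*(I-T^{G_i}_m)\ell_i$, so that $U_{k,m}=T_m^{G_k}$. Given finitely many weights $\mu_j>0$ with sum $1$ and a point $t_0\in\mathcal H$, define
$$\begin{cases}x_n=t_n-\alpha_n\Phi'(t_n),\\ y_n=U_{k,m_n}\cdots U_{1,m_n}x_n,\\ t_{n+1}=(1-\gamma_n)x_n+\gamma_n\sum_j\mu_jw_n^{(j)},\qquad w_n^{(j)}\in S_jy_n.\end{cases}\tag{2.2}$$
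The case $k=2$ is (1.2). We impose the following conditions:

- (C1) $0<\gamma_n\le\gamma<1$;
- (C2) $\inf m_n>0$;
- (C3) $\alpha_n\in[0,1)$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\gamma_n\to0$;
- (C4) $\Phi'$ is $L$-Lipschitz and $\Psi$-strongly monotone, with $\Psi>0$;
- (C5) each $S_j$ is $\eta$-demicontractive on $\mathcal D$, each $I-S_j$ is demiclosed at $0$, and $\Pi:=\bigcap_i\ell_i^{-1}(EP(G_i))\cap\bigcap_jFix(S_j)\ne\emptyset$.

The numbers $\eta_-$ and $\eta_+$ are given by (1.3) and (1.4) with this $K$ and $\gamma$. Problem (1.1) has a unique solution $\bar u$. After translating the data, **we assume in the proofs of Sections 2 and 3 that $\bar u=0$.** Then $T_m^{G_i}0=0$, and $\langle\Phi'(0),p\rangle\ge0$ for all $p\in\Pi$.

We next record the residuals of one iteration. Put
$$x_{0,n}=x_n,\quad x_{i,n}=U_{i,m_n}x_{i-1,n},\quad z_{i,n}=T^{G_i}_{m_n}\ell_ix_{i-1,n},\quad r_{i,n}=\ell_ix_{i-1,n}-z_{i,n}.$$
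We regard $r_n=(r_{i,n})_i$ as a vector of $\mathcal K=\prod_i\mathcal H_i$. For $b,r\in\mathcal K$, define
$$E_ib=\hbar_i\ell_i^*b_i,\qquad E=\sum_iE_i,\qquad[b,r]=\sum_i\big(2\hbar_i\langle b_i,r_i\rangle-\langle E_ib,E_ir\rangle\big).$$
Since $\|E_ib\|^2\le s_i\hbar_i\|b_i\|^2$, the form $[\cdot,\cdot]$ is an equivalent inner product on $\mathcal K$, and its norm $|\cdot|$ satisfies
$$\sum_i\frac{\|E_ib\|^2}{\kappa_i}\le|b|^2,\qquad\sum_i\|E_ib\|\le\sqrt K\,|b|.\tag{2.3}$$
Note that $x_n-y_n=Er_n$. Finally, put
$$B_n(b)=\sum_i\hbar_i\langle b_i,z_{i,n}\rangle,\qquad W_n=B_n(r_n),$$
$$\Gamma(b,r)=\langle Eb,Er\rangle+[b,r]-\sum_{i,j}\operatorname{sgn}(j-i)\langle E_ib,E_jr\rangle.$$

**Lemma 2.5.** *We have $W_n\ge0$, $\Gamma(r,r)\ge0$ and $|\Gamma(b,r)|\le(2K+1)|b||r|$. Moreover,*
$$2B_n(b)=2\langle Eb,x_n\rangle-\Gamma(b,r_n),\tag{2.4}$$
$$\|x_n\|^2=\|y_n\|^2+|r_n|^2+2W_n.\tag{2.5}$$

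*Proof.* Lemma 2.3(1) with $v'=z'=0$ gives $W_n\ge0$. We have $\Gamma(r,r)=\|Er\|^2+|r|^2$, and the bound on $\Gamma$ follows from (2.3). Also,
$$\Gamma(b,r)=2\sum_{j<i}\langle E_ib,E_jr\rangle+2\sum_i\hbar_i\langle b_i,r_i\rangle.$$
Substituting $z_{i,n}=\ell_i\big(x_n-\sum_{j<i}E_jr_n\big)-r_{i,n}$ in $B_n(b)$ therefore gives (2.4). Taking $b=r_n$ gives (2.5). ∎

The next lemma controls the antisymmetric part of $\Gamma$, which arises because the $k$ steps are taken one after another.

**Lemma 2.6.** *Let $0<\theta<1/K$ and $\lambda=\frac12(1-\theta)(1-\theta K)$. There is a quadratic form $R$ on $\mathcal K$ with $\frac12(1-\theta K)|b|^2\le R(b)\le|b|^2$ such that, for all $b,r\in\mathcal K$,*
$$\theta\,\Gamma(b,r)\le\theta^2\|Eb\|^2+R(b)+|r|^2-R(r)-\lambda(|b|^2+|r|^2).\tag{2.6}$$

*Proof.* Put $p_i=\kappa_i/K$ and give $\mathcal H^k$ the inner product $(u,u')=\sum_ip_i\langle u_i,u_i'\rangle$. Let $P$ be the orthogonal projection onto the constant tuples, and let $P^\perp=I-P$. Define
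$$(Ju)_i=\sum_jp_j\operatorname{sgn}(j-i)\,u_j.$$
Then $J$ is skew and $PJP=0$.

These operators are given by scalar $k\times k$ matrices, so their norms are at most the Hilbert–Schmidt norms of those matrices on $\mathbb R^k$ with the weights $p_i$. Put $j_1=\|P^\perp JP\|$ and $j_0=\|P^\perp JP^\perp\|$. Since $p_k=1/K>\theta$,
$$2j_1^2+j_0^2\le\|J\|_{HS}^2=\sum_{i\ne j}p_ip_j=1-\sum_ip_i^2\le1-\theta^2.\tag{2.7}$$

Associate with $b$ and $r$ the tuples $u=(E_ib/p_i)_i$ and $u'=(E_ir/p_i)_i$, and put $\{b,r\}=[b,r]-\theta(u,u')$. By (2.3), $\|u\|^2\le K|b|^2$, so $\{b,b\}\ge(1-\theta K)|b|^2$. Also $\|Pu\|=\|Eb\|$ and
$$\Gamma(b,r)=(Pu,Pu')+\theta(u,u')+\{b,r\}-(u,Ju').$$
Define
$$R(b)=\tfrac12\{b,b\}+\theta\Big(\tfrac{1-\theta}2\|Pu\|^2+\tfrac12\|P^\perp u\|^2-(P^\perp u,JPu)\Big).$$
By (2.7), $j_1^2\le1-\theta$, so the expression in large parentheses lies between $0$ and $\|u\|^2$. This gives both bounds on $R$.

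With $u_\pm=u'\pm u$, expansion gives
$$\theta^2\|Eb\|^2+R(b)+|r|^2-R(r)-\theta\Gamma(b,r)=X+\theta Y,$$
where
$$X=\tfrac12\{b,b\}+\tfrac12\{r,r\}-\theta\{b,r\}\ge\lambda(|b|^2+|r|^2),$$
$$Y=\tfrac{1+\theta}2\big(\|Pu_-\|^2+\tfrac12\|P^\perp u_-\|^2\big)+\tfrac{1-\theta}4\|P^\perp u_+\|^2+(P^\perp u_+,g),$$
and $g=P^\perp JPu_-+\frac12P^\perp JP^\perp u_-$. The terms involving $J$ are collected using $PJP=0$ and the identities
$$2(u,Ju')=(u_+,Ju_-),$$
$$2(P^\perp u',JPu')-2(P^\perp u,JPu)=(P^\perp u_+,JPu_-)+(P^\perp u_-,JPu_+).$$

The last two terms of $Y$ add up to at least $-\|g\|^2/(1-\theta)$. By the Cauchy–Schwarz inequality and (2.7),
$$\|g\|^2\le\big(j_1^2+\tfrac12j_0^2\big)\big(\|Pu_-\|^2+\tfrac12\|P^\perp u_-\|^2\big)\le\tfrac{1-\theta^2}{2}\big(\|Pu_-\|^2+\tfrac12\|P^\perp u_-\|^2\big).$$
Hence $Y\ge0$, which proves (2.6). ∎

## 3. Strong Convergence Analysis

Conditions (C1)–(C5) are in force in this section, and $M$ denotes positive constants independent of $n$. We absorb the descent step into the Mann step by writing
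$$w_n=\sum_j\mu_jw_n^{(j)},\qquad\varepsilon_n=\frac{\alpha_{n+1}}{\gamma_n},\qquad g_n=\Phi'(t_{n+1}),\qquad\tilde w_n=w_n-\varepsilon_ng_n.$$
Then
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_n\tilde w_n.\tag{3.1}$$
The following lemma reduces convergence to finding a Lyapunov sequence.

**Lemma 3.1.** *Suppose that there are $\theta\in(\eta,1)$, $c>0$ and sequences $(V_n)$, $(D_n)$ such that, for all large $n$,*
$$D_n\ge|r_n|^2,\qquad c\|x_n\|^2\le V_n\le c^{-1}(\|x_n\|^2+D_n),$$
$$V_{n+1}\le V_n+\gamma_n\sigma_\theta(\tilde w_n,y_n)-c\gamma_nD_n.\tag{3.2}$$
*Then $t_n\to\bar u=0$ strongly.*

*Proof.* Put $d_n^2=\sum_j\mu_j\|w_n^{(j)}-y_n\|^2$ and $F_n=D_n+d_n^2$. We have $\|w_n-y_n\|\le d_n$, and (2.1) gives $2\langle w_n-y_n,y_n\rangle\le-(1-\eta)d_n^2$. By Young's inequality,
$$\sigma_\theta(\tilde w_n,y_n)\le-\tfrac{\theta-\eta}2d_n^2-2\varepsilon_n\langle g_n,y_n\rangle+M\varepsilon_n^2\|g_n\|^2.$$
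By (2.3), both $\|x_n-y_n\|^2$ and $\|t_{n+1}-y_n\|^2$ are at most $MF_n$. Hence $V_n\le M(\|y_n\|^2+F_n)$ and, by (C4),
$$\langle g_n,y_n\rangle\ge\langle\Phi'(0),y_n\rangle+\tfrac34\Psi\|y_n\|^2-MF_n,\qquad\|g_n\|^2\le M(1+\|y_n\|^2+F_n).$$

Insert these estimates in (3.2). Since $\varepsilon_n\to0$, every multiple of $\alpha_{n+1}F_n=\varepsilon_n\gamma_nF_n$ is eventually absorbed by the negative multiple of $\gamma_nF_n$. Thus there are $c_1,c_2>0$ such that, for large $n$,
$$V_{n+1}\le(1-c_2\alpha_{n+1})V_n+\alpha_{n+1}\delta_n,$$
where
$$\delta_n=-2\langle\Phi'(0),y_n\rangle-\Psi\|y_n\|^2+M\varepsilon_n-\frac{c_1F_n}{\varepsilon_n+1/n}.$$

Suppose that $\delta_n\ge\delta>0$ along a subsequence. Along it, $(y_n)$ is bounded and $F_n\to0$, and we may assume $y_n\rightharpoonup y^*$. Since $d_n\to0$, demiclosedness gives $y^*\in Fix(S_j)$ for each $j$. Since $r_n\to0$, we have $z_{i,n}\rightharpoonup\ell_iy^*$, and Lemma 2.3(2) gives $\ell_iy^*\in EP(G_i)$. So $y^*\in\Pi$, and $\delta\le-2\langle\Phi'(0),y^*\rangle\le0$, a contradiction.

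Therefore $\limsup\delta_n\le0$, and Lemma 2.4 gives $V_n\to0$. Hence $x_n\to0$. Finally, $(1-\alpha_nL)\|t_n\|\le\|x_n\|+\alpha_n\|\Phi'(0)\|$, so $t_n\to0$. ∎

Put $\kappa_0=(1-\gamma)^{-1}$, so that $\eta_-=1/(K+\kappa_0)$. The next lemma is the usual one-step estimate, with its remainder kept. Its final assertion is the part of the picture that is essentially known [2, 3].

**Lemma 3.2.** *Put $\nu_n=\eta_-(\tilde w_n-y_n)$ and $\Delta_n^2=|r_n|^2+\kappa_0^{-1}\|\tilde w_n-x_n\|^2-\eta_-\|\tilde w_n-y_n\|^2$. Then*
$$\Delta_n^2\ge\frac{\|\tilde w_n-x_n-\kappa_0\nu_n\|^2}{\kappa_0}+\sum_{i=1}^k\frac{\|E_ir_n-\kappa_i\nu_n\|^2}{\kappa_i},\tag{3.3}$$
$$\|x_{n+1}\|^2\le\|x_n\|^2+\gamma_n\sigma_{\eta_-}(\tilde w_n,y_n)-\gamma_n\Delta_n^2.\tag{3.4}$$
*If $\eta<\eta_-$, then $t_n\to\bar u$ strongly.*

*Proof.* For (3.3), expand the squares and use (2.3) and $\tilde w_n-y_n=(\tilde w_n-x_n)+\sum_iE_ir_n$. By (3.1),
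$$\|x_{n+1}\|^2-\|x_n\|^2=\gamma_n\big(\|\tilde w_n\|^2-\|x_n\|^2-(1-\gamma_n)\|\tilde w_n-x_n\|^2\big),$$
and (3.4) follows from (2.5) and (C1). If $\eta<\theta<\eta_-$, then $\sigma_{\eta_-}(w,y)=\sigma_\theta(w,y)-(\eta_--\theta)\|w-y\|^2$. Since $|r_n|^2\le\Delta_n^2+\eta_-\|\tilde w_n-y_n\|^2$, Lemma 3.1 applies with $V_n=\|x_n\|^2$ and $D_n=|r_n|^2$. ∎

We first show that uniformly exponential growth, however slow, moves the threshold.

**Theorem 3.3.** *Let $\gamma_n\equiv\gamma$. Let $(m_n)$ be nondecreasing, with $m_{n+N}\ge(1+\delta)m_n$ for all large $n$, where $N\ge1$ and $\delta>0$. There is $\theta>\eta_-$, depending only on $\gamma,N,\delta$ and the $s_i$, such that $t_n\to\bar u$ strongly whenever (C1)–(C5) hold with $\eta<\theta$.*

*Proof.* All constants in this proof depend only on $\gamma,N,\delta$ and the $s_i$. Put $a_n=r_{k,n}=E_kr_n$ and $f_n=Ka_n-Er_n$. Since $\kappa_k=1$, (3.3) gives
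$$\|a_n-\nu_n\|\le\Delta_n,\qquad\|f_n\|\le M\Delta_n,\qquad\|x_{n+1}-x_n-\gamma\kappa_0a_n\|\le M\Delta_n.$$
As $y_n=x_n-Ka_n+f_n$, it follows that
$$y_{n+1}-y_n=K(\rho a_n+e_n-a_{n+1}),\qquad\rho=1+\frac{\gamma\kappa_0}K,\qquad\|e_n\|\le M(\Delta_n+\|f_{n+1}\|).$$

Let $q_n=m_{n+1}/m_n$. Lemma 2.3(1) for $G_k$ gives $\langle a_{n+1}-q_na_n,y_{n+1}-y_n\rangle\ge0$. Hence $a_{n+1}$ lies in the closed ball that has the segment from $q_na_n$ to $\rho a_n+e_n$ as a diameter. Subtracting the radius from the norm of the centre, we obtain
$$\|a_{n+1}\|\ge\rho_n\|a_n\|-\|e_n\|,\qquad\rho_n=\min\{q_n,\rho\}\ge1.\tag{3.5}$$

Define $\tau>0$ by $(1+\tau)^N=\min\{1+\delta,\rho\}$. From some index $n_0$ on, any $N$ consecutive numbers $\rho_n$ have product at least $(1+\tau)^N$. Therefore the weights
$$\omega_{n_0}=1,\qquad\omega_{n+1}=\max\{1,(1+\tau)^2\rho_n^{-2}\omega_n\}$$
lie in $[1,(1+\tau)^{2N}]$. By (3.5), $\rho_n^2\|a_n\|^2\le(1+\tau)\|a_{n+1}\|^2+M\|e_n\|^2$. So for some $M_0$,
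$$\omega_{n+1}\|a_{n+1}\|^2\ge(1+\tau)\omega_n\|a_n\|^2-M_0(\Delta_n^2+\|f_{n+1}\|^2).$$
Thus $H_n=\omega_n\|a_n\|^2+M_0\|f_n\|^2$ satisfies
$$H_{n+1}\ge H_n+\tau\|a_n\|^2-M\Delta_n^2,\qquad0\le H_n\le M|r_n|^2\le M\|x_n\|^2.$$

Put $V_n=\|x_n\|^2-\epsilon H_n$. For a small fixed $\epsilon>0$ we have $\frac12\|x_n\|^2\le V_n\le\|x_n\|^2$, and (3.4) gives
$$V_{n+1}\le V_n+\gamma\sigma_{\eta_-}(\tilde w_n,y_n)-\tfrac\gamma2\Delta_n^2-\epsilon\tau\|a_n\|^2.$$
Finally, $\|\tilde w_n-y_n\|^2+|r_n|^2\le M(\Delta_n^2+\|a_n\|^2)$. Hence (3.2) holds with $D_n=|r_n|^2$ and some $\theta\in(\eta_-,1)$, and Lemma 3.1 applies. ∎

Faster growth gives every $\eta<\eta_+$. Here $\gamma_n$ may vary.

**Theorem 3.4.** *Let (C1)–(C5) hold with $\eta<\min\{1/K,1-\gamma\}$. There is a constant $C$, depending only on $\eta$, $\gamma$ and the $s_i$, such that if*
$$m_{n+1}\ge(1+C\gamma_n)m_n\quad\text{for all large }n,\tag{3.6}$$
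*then the sequence $(t_n)$ given by (2.2) converges strongly to the solution $\bar u$ of (1.1).*

*Proof.* Fix $\eta<\theta'<\theta<\eta_+$, and take $R$ and $\lambda$ from Lemma 2.6. Put $\beta_n=\gamma_n/(1-\theta)\in(0,1)$ and
$$\Lambda=\frac{32K^2}\lambda,\qquad C_0=\max\Big\{1,\ \frac{32K^2\Lambda}\lambda,\ \frac{2\Lambda}{(1-\theta)(\theta-\theta')}\Big\},\qquad C=\frac{C_0}{1-\theta}.$$
After discarding finitely many indices, (3.6) says that $m_{n+1}\ge(1+C_0\beta_n)m_n$ for all $n\ge0$.

**Step 1: averages of the past.** Starting from $b_0=0$ and $Z_0=0$, define
$$b_{n+1}=(1-\beta_n)b_n+\beta_nr_n,\qquad Z_{n+1}=(1-\beta_n)Z_n+\beta_nW_n.$$
Then $b_n=\sum_{l<n}\pi_{l,n}r_l$ and $Z_n=\sum_{l<n}\pi_{l,n}W_l\ge0$, where the weights $\pi_{l,n}=\beta_l\prod_{l<j<n}(1-\beta_j)$ have sum at most $1$.

Apply Lemma 2.3(1) to each $G_i$ at the times $l<n$, multiply by $\hbar_im_l$, and add. This gives
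$$B_n(r_l)\le W_l+\frac{m_l}{m_n}\big(B_n(r_n)-B_l(r_n)\big).$$
By Lemma 2.5, (2.3) and $K\ge1$,
$$B_n(r_n)-B_l(r_n)\le\langle Er_n,x_n-x_l\rangle+\tfrac12\Gamma(r_n,r_l)\le2K|r_n|\big(\|x_n-x_l\|+|r_l|\big).$$
Averaging over $l$, we obtain
$$B_n(b_n)\le Z_n+2K|r_n|h_n,\qquad h_n:=\sum_{l<n}\pi_{l,n}\frac{m_l}{m_n}\big(\|x_n-x_l\|+|r_l|\big).\tag{3.7}$$

**Step 2: the error $h_n$.** Put $v_n=\|\tilde w_n-y_n\|+2K|r_n|$. By (3.1) and (2.3), $\|x_{n+1}-x_n\|+\beta_n|r_n|\le\beta_nv_n$. The triangle inequality and $m_l\le m_n$ then give
$$h_{n+1}\le\frac{m_n}{m_{n+1}}\big(h_n+\beta_n|r_n|+\|x_{n+1}-x_n\|\big)\le\frac{h_n+\beta_nv_n}{1+C_0\beta_n}.$$
The right side is a convex combination of $h_n$ and $v_n/C_0$. The weight of $v_n/C_0$ lies between $\beta_n/2$ and $C_0\beta_n$, so
$$h_{n+1}^2\le\Big(1-\frac{\beta_n}2\Big)h_n^2+\frac{\beta_n}{C_0}v_n^2.\tag{3.8}$$

**Step 3: a convex function of the enlarged state.** Let
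$$\mathcal V(x,b,Z)=\|x-\theta Eb\|^2+R(b)+2Z,\qquad\mathcal V_n=\mathcal V(x_n,b_n,Z_n),$$
and put $\hat x_n=\theta x_n+(1-\theta)\tilde w_n$. By (3.1),
$$(x_{n+1},b_{n+1},Z_{n+1})=(1-\beta_n)(x_n,b_n,Z_n)+\beta_n(\hat x_n,r_n,W_n).\tag{3.9}$$
Since $\hat x_n-\theta Er_n=\theta y_n+(1-\theta)\tilde w_n$, we have
$$\|\hat x_n-\theta Er_n\|^2=\|y_n\|^2+(1-\theta)\sigma_\theta(\tilde w_n,y_n).$$
Together with (2.5), this gives
$$\mathcal V(\hat x_n,r_n,W_n)=(1-\theta)\sigma_\theta(\tilde w_n,y_n)+\|x_n\|^2-|r_n|^2+R(r_n).$$
By (2.4),
$$\|x_n\|^2=\|x_n-\theta Eb_n\|^2+2\theta B_n(b_n)+\theta\Gamma(b_n,r_n)-\theta^2\|Eb_n\|^2.$$
Using (2.6) and (3.7), we conclude that
$$\mathcal V(\hat x_n,r_n,W_n)\le\mathcal V_n+(1-\theta)\sigma_\theta(\tilde w_n,y_n)-\lambda(|b_n|^2+|r_n|^2)-2(1-\theta)Z_n+4K|r_n|h_n.$$
Now $4K|r_n|h_n\le\frac\lambda2|r_n|^2+\frac\Lambda4h_n^2$. Since $\mathcal V$ is convex, (3.9) yields
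$$\mathcal V_{n+1}\le\mathcal V_n+\gamma_n\sigma_\theta(\tilde w_n,y_n)-\beta_n\Big(\lambda|b_n|^2+\tfrac\lambda2|r_n|^2+2(1-\theta)Z_n-\tfrac\Lambda4h_n^2\Big).\tag{3.10}$$

**Step 4: conclusion.** Put $V_n=\mathcal V_n+\Lambda h_n^2$. Since $v_n^2\le2\|\tilde w_n-y_n\|^2+8K^2|r_n|^2$, the choice of $C_0$ gives
$$\frac{\Lambda v_n^2}{C_0}\le(1-\theta)(\theta-\theta')\|\tilde w_n-y_n\|^2+\frac\lambda4|r_n|^2.$$
Adding $\Lambda$ times (3.8) to (3.10), we get
$$V_{n+1}\le V_n+\gamma_n\sigma_{\theta'}(\tilde w_n,y_n)-\beta_n\Big(\lambda|b_n|^2+\tfrac\lambda4|r_n|^2+2(1-\theta)Z_n+\tfrac\Lambda4h_n^2\Big).$$
This is (3.2), with $\theta'$ in place of $\theta$ and $D_n=|r_n|^2+|b_n|^2+Z_n+h_n^2$. The required bounds on $V_n$ follow from (2.3) and the bounds on $R$. Lemma 3.1 completes the proof. ∎

**Remark 3.5.** When the Mann parameters decrease, (3.6) need not require exponential growth. For $\gamma_n=\gamma/(n+1)$, it holds with $m_n=(n+1)^a$ for any $a\ge\max\{1,C\gamma\}$, and (C3) holds with $\alpha_n=1/((n+3)\log(n+3))$.

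## 4. Counterexamples and the Threshold

In this section $\gamma_n\equiv\gamma$, and the counterexamples have $\mathcal H_i=Q_i=\mathcal H$, $\ell_i=I$ and $\hbar_i=s_i$. We identify $\mathbb R^2$ with $\mathbb C$, and $|\cdot|$ denotes the modulus. For a continuous monotone operator $A$ on $\mathcal H$, the bifunction $G_A(v,v')=\langle Av,v'-v\rangle$ satisfies Assumption 2.2 and has resolvent $(I+mA)^{-1}$.

**Example 4.1.** In (1.2), take $\mathcal H=\mathbb C$, $\hbar=1/5$, $G_1=0$ and $G_2=G_A$ with $Av=\mathrm iv$. Take the single mapping $Sv=2\mathrm iv$. It is $3/5$-demicontractive, since $|2\mathrm i|^2=1+\frac35|2\mathrm i-1|^2$. Let $\Phi(v)=|v|^2/2$, $\gamma=1/3$, $m_n=1$ and $\alpha_n=1/(n+2)$. All hypotheses of [1, Theorem 3.4] hold, and $\Pi=\{0\}$. But $Sy_n=(1+\mathrm i)x_n$, so
$$t_n=\frac{(1+\mathrm i/3)^n}{n+1}\,t_0,$$
which is unbounded for $t_0\ne0$. Here $\eta_-=18/47<\eta=3/5<\eta_+=2/3$.

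**Example 4.2.** Slow exponential growth does not prevent such divergence. Keep the data of Example 4.1, but let $Av=c|v|^{-1/11}v$ and $A0=0$, where $c=\frac1{10}+\mathrm i$. This operator is continuous. It is monotone, because for $v\neq0$,
$$\langle A'(v)h,h\rangle\ge|v|^{-1/11}\big(\operatorname{Re}c-|c|/11\big)|h|^2\ge0.$$
Put
$$z=\frac23+\frac{2\mathrm i}{3(1+c)}=\frac{642+220\mathrm i}{663},\qquad m_n=\left|\frac{z^n}{(n+2)(1+c)}\right|^{1/11}.$$
Then $|z|>1$. For $t_0=1$, induction gives $y_n=x_n/(1+c)$ and $t_n=z^n/(n+1)$. So $(t_n)$ is unbounded, although $m_{n+1}/m_n\to|z|^{1/11}>1$.

**Definition 4.3.** Fix $s_1,\dots,s_k$, $\gamma\in(0,1)$ and a sequence $(m_n)$ satisfying (C2). Call $\eta\in[0,1)$ *admissible* if (2.2) with $\gamma_n\equiv\gamma$ converges strongly to $\bar u$ for all remaining data satisfying (C3)–(C5), all starting points and all selections $w_n^{(j)}$. Let $\eta^*$ be the supremum of the admissible constants.

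If $\eta$ is admissible, so is every smaller constant.

For $\tau=(\tau_1,\dots,\tau_k)\in\mathbb R^k$ and $q>0$, put
$$u_i(q)=1-s_i\frac{\mathrm iq\tau_i}{1+\mathrm iq\tau_i},\qquad u(q)=\prod_{i=1}^ku_i(q).$$
If $G_i=G_{A_i}$, where $A_i$ is multiplication by $\mathrm i\tau_i/m$, then $U_{k,qm}\cdots U_{1,qm}$ is multiplication by $u(q)$. We have
$$|u_i(q)|^2=1-\frac{s_i(2-s_i)q^2\tau_i^2}{1+q^2\tau_i^2}\le1.$$
For the choice $\tau_i=\epsilon\kappa_i/s_i$, it follows that, as $\epsilon\to0$,
$$u(1)=1-\mathrm iK\epsilon+O(\epsilon^2),\qquad|u(1)|^2=1-K\epsilon^2+O(\epsilon^4).\tag{4.1}$$

**Lemma 4.4.** *No $\eta>\eta_+$ is admissible, whatever the sequence $(m_n)$.*

*Proof.* Take $\alpha_n=1/(n+2)$. If $\eta>1-\gamma$, let $\mathcal H=\mathbb R$, $G_i=0$, $\Phi(v)=v^2/2$ and $S=-\frac{1+\eta}{1-\eta}I$. This mapping is $\eta$-demicontractive, and
$$t_{n+1}=\Big(1-\frac{2\gamma}{1-\eta}\Big)(1-\alpha_n)t_n$$
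diverges for $t_0\ne0$.

If $\eta>1/K$, take $\tau$ as in (4.1). For small $\epsilon>0$,
$$\sigma_\eta(1,u(1))=K(1-\eta K)\epsilon^2+O(\epsilon^3)<0.$$
Hence $S=u(1)^{-1}I$ is $\eta$-demicontractive on $\mathbb C$, with $Fix(S)=\{0\}$. Put $\xi_0=1$ and $\xi_i=u_i(1)\xi_{i-1}$. Let $\mathcal L_i$ be the real line through $0$ and $\xi_{i-1}/(1+\mathrm i\tau_i)$. The latter point is the projection of $\xi_{i-1}$ onto $\mathcal L_i$. Define
$$G_i(v,v')=\frac{d(v',\mathcal L_i)-d(v,\mathcal L_i)}{\inf_nm_n}.$$
Each $T^{G_i}_{m_n}$ is the projection onto $\mathcal L_i$ at points within distance $1$ of $\mathcal L_i$. So $U_{i,m_n}\xi_{i-1}=\xi_i$ for all $n$. With $\Phi(v)=|v-1|^2/2$ and $t_0=1$, we get $t_n\equiv1$, whereas $\Pi=\{0\}$. ∎

The next lemma turns a gain over finitely many steps into divergence, provided the gain is available infinitely often.

**Lemma 4.5.** *Fix $\tau\in\mathbb R^k$ and $v_0,\dots,v_N\in\mathbb C$. Put $\xi_0=0$ and $\xi_{l+1}=(1-\gamma)\xi_l+\gamma v_l$. Suppose that, for some $c>0$ and infinitely many $n$,*
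$$\sum_{l=0}^N\sigma_\eta\Big(v_l,\ u\Big(\frac{m_{n+l}}{m_{n+1}}\Big)\xi_l\Big)\le-c.\tag{4.2}$$
*Then $\eta$ is not admissible. The counterexample has bounded skew linear operators $A_i$ and one continuous single-valued mapping $S$.*

*Proof.* Choose indices $n_1<n_2<\cdots$ satisfying (4.2), with $n_{j+1}>n_j+N$. Let $\sigma_{j,l}$ be the $l$-th term of (4.2) at $n=n_j$. These terms are uniformly bounded, since $|u|\le1$.

Let $\mathcal H=\mathbb R\oplus\mathbb R\oplus\ell^2(\mathbb C)$. Let $A_i$ vanish on the two real coordinates and multiply the $j$-th complex coordinate by $\mathrm i\tau_i/m_{n_j+1}$. By (C2), $A_i$ is bounded. Take $G_i=G_{A_i}$, $\Phi=\|\cdot\|^2/2$ and $t_0=(1,1,0)$. Let $\alpha_{n_j}=1/(j+1)$, and let $\alpha_n=0$ for all other $n$. Then (C3) holds, and
$$x_{n+1}=(1-\alpha_{n+1})\big((1-\gamma)x_n+\gamma w_n\big).$$

We first choose the vectors $w_n$, and define $S$ afterwards. Let $X_n$ be the first coordinate of $x_n$, which is also that of $y_n$. Fix a small $\epsilon>0$.

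- At time $n=n_j+l$ with $0\le l\le N$, the first coordinate of $w_n$ is $X_n-X_{n_j}(\frac12\epsilon^2\sigma_{j,l}+\epsilon^3)$. Its $j$-th complex coordinate is $\epsilon X_{n_j}v_l$, and its other coordinates are $0$.
- At all other times, $w_n=(X_n,0,0)$.

The quantity $\sigma_\eta(w_n,y_n)$ is a sum over coordinates. Each coordinate in which $w_n$ vanishes contributes at most $0$. The second real coordinate contributes a negative amount, because that coordinate of $y_n$ is positive. It is also strictly decreasing in $n$.

At time $n=n_j+l$, the $j$-th complex coordinate of $x_n$ is $\epsilon X_{n_j}\xi_l$, so this coordinate contributes $\epsilon^2X_{n_j}^2\sigma_{j,l}$. Since $X_n=X_{n_j}(1+O(\epsilon^2))$, the first coordinate contributes
$$X_{n_j}^2\big(-\epsilon^2\sigma_{j,l}-2\epsilon^3+O(\epsilon^4)\big),$$
uniformly in $j$. At all other times it contributes $0$. Thus, for small $\epsilon$, we have $\sigma_\eta(w_n,y_n)<0$ for all $n$.

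By (4.2), for small $\epsilon$ we also have
$$X_{n_{j+1}}\ge(1-\alpha_{n_{j+1}})\big(1+\tfrac14\gamma c\epsilon^2\big)X_{n_j}.$$
Hence $X_n\to\infty$. The points $y_n$ are therefore distinct and nonzero, and $\|y_n\|\to\infty$.

Choose disjoint closed balls $\mathcal B_n$ centred at $y_n$, of radius at most $1$, and numbers $c_n>0$ such that
$$\sigma_\eta(w_n,v)\le-c_n\quad\text{and}\quad\sigma_\eta(0,v)\le-c_n\qquad\text{for }v\in\mathcal B_n.$$
Let $\chi_n:\mathcal H\to[0,1]$ be continuous, vanish outside $\mathcal B_n$, and satisfy $\chi_n(y_n)=1$. Put $Sv=\sum_n\chi_n(v)w_n$. Then $S$ is continuous and $Sy_n=w_n$.

Since $\sigma_\eta$ is convex in its first argument, $\sigma_\eta(Sv,v)\le-c_n$ on $\mathcal B_n$. Outside the balls, $Sv=0$. Hence $Fix(S)=\{0\}$ and $S$ is $\eta$-demicontractive.

On $\mathcal B_n$ we have $2\|v\|\|Sv-v\|\ge c_n$, and a bounded sequence meets only finitely many balls. So a bounded sequence whose residuals tend to $0$ eventually avoids all the balls, and then tends to $0$. Thus $I-S$ is demiclosed at $0$. Conditions (C3)–(C5) hold with $\Pi=\{0\}$, but $(t_n)$ is unbounded. ∎

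**Lemma 4.6.** *(1) For each $\eta\in(\eta_-,1)$ there are $N\ge1$ and $\delta>0$ such that $\eta$ is not admissible if*
$$\max_{0\le l<N}\Big|\frac{m_{n+l}}{m_n}-1\Big|\le\delta\quad\text{for infinitely many }n.$$

*(2) If $\liminf m_{n+1}/m_n<\infty$, then some $\eta<1-\gamma$ is not admissible.*

*Proof.* (1) Take $\tau$ as in (4.1), and put $z=e^{\mathrm i\gamma\kappa_0\epsilon}$ and $w=1+(z-1)/\gamma$. Then $w=1+\mathrm i\kappa_0\epsilon+O(\epsilon^2)$. Since $|z|=1$, we have $|w|^2-1=(1-\gamma)|w-1|^2$. Therefore
$$\sigma_\eta(w,u(1))=(K+\kappa_0)\big(1-\eta(K+\kappa_0)\big)\epsilon^2+O(\epsilon^3).$$
Fix $\epsilon>0$ so small that this is negative.

Let $v_0=1/\gamma$ and $v_l=wz^{l-1}$ for $1\le l\le N$. Then $\xi_l=z^{l-1}$ for $l\ge1$. If $m_{n+1}=\dots=m_{n+N}$, the sum in (4.2) equals
$$\frac{1-\eta}{\gamma^2}+N\sigma_\eta(w,u(1)),$$
which is negative for large $N$. By continuity, the sum stays below a negative constant when the ratios $m_{n+l}/m_{n+1}$, $1\le l\le N$, are within a small $\delta$ of $1$. Lemma 4.5 applies.

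(2) Put $\eta_0=1-\gamma$, so that
$$\gamma\sigma_{\eta_0}(w,y)=|\gamma w+\eta_0y|^2-|y|^2.$$
Choose $\bar q$ such that $q:=m_{n+2}/m_{n+1}\le\bar q$ for infinitely many $n$. Take $\tau=(0,\dots,0,\epsilon)$, so that $u(q)=1/(1+\mathrm iq\epsilon)$. Let $N=2$ and
$$\gamma v_0=1,\qquad\gamma v_1=(\mathrm i-\eta_0)u(1),\qquad\gamma v_2=-\eta_0\xi_2.$$
Then $\xi_1=1$ and $\xi_2=\mathrm i(1+\eta_0\epsilon)u(1)$.

For $\eta=\eta_0$, the first two terms of (4.2) are $1/\gamma$ and $0$. The whole sum, multiplied by $\gamma$, is
$$1-\frac{(1+\eta_0\epsilon)^2(1-\eta_0^2q^2\epsilon^2)}{(1+\epsilon^2)(1+q^2\epsilon^2)}=-2\eta_0\epsilon+O(\epsilon^2),$$
uniformly for $0<q\le\bar q$. Fix $\epsilon>0$ so small that this is at most $-\eta_0\epsilon$. Replacing $\eta_0$ by a smaller $\eta$ in $\sigma_{\eta_0}$ changes the sum by $O(\eta_0-\eta)$, uniformly in $q$. So (4.2) holds for some $\eta<\eta_0$, and Lemma 4.5 applies. ∎

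**Theorem 4.7.** *Let $\gamma_n\equiv\gamma\in(0,1)$ and $\inf m_n>0$, and let $\eta^*$ be as in Definition 4.3.*

*(1) We have*
$$\frac1{K+(1-\gamma)^{-1}}=\eta_-\le\eta^*\le\eta_+=\min\Big\{\frac1K,\,1-\gamma\Big\}.$$

*(2) If $m_{n+1}/m_n\to1$, then $\eta^*=\eta_-$. If $(m_n)$ is nondecreasing, then $\eta^*>\eta_-$ if and only if $\liminf_nm_{n+N}/m_n>1$ for some $N\ge1$.*

*(3) For every $\eta<\eta_+$ there is $q>1$ such that $\eta$ is admissible whenever $m_{n+1}\ge qm_n$ for all large $n$. In particular, $m_{n+1}/m_n\to\infty$ implies $\eta^*=\eta_+$.*

*(4) If $\gamma\ge1-1/K$, then $\eta^*=\eta_+$ if and only if $m_{n+1}/m_n\to\infty$.*

*Proof.* Part (1) follows from Lemmas 3.2 and 4.4.

For (2), suppose that $m_{n+1}/m_n\to1$, or that $(m_n)$ is nondecreasing with $\liminf_nm_{n+N}/m_n=1$ for every $N$. Then the condition of Lemma 4.6(1) holds for all $N$ and $\delta$, so $\eta^*=\eta_-$. The remaining implication is Theorem 3.3.

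Part (3) is Theorem 3.4 with $q=1+C\gamma$, together with (1).

In (4) we have $\eta_+=1-\gamma$, so the claim follows from (3) and Lemma 4.6(2). ∎

## 5. Conclusions

For the scheme (1.2), with $s=\hbar\|\ell\|^2\in(0,2)$ and constant $\gamma$, the guaranteed range of $\eta$ depends on the resolvent parameters. Its endpoint is
$$\frac{(1-\gamma)(2-s)}{4-s-2\gamma}\quad\text{if }\frac{m_{n+1}}{m_n}\to1,\qquad\qquad\min\Big\{1-\frac s2,\,1-\gamma\Big\}\quad\text{if }\frac{m_{n+1}}{m_n}\to\infty.$$
No sequence $(m_n)$ does better than the second value. The improvement uses no property of the bifunctions beyond Assumption 2.2.

We have not determined the exact value of $\eta^*$ for $m_n=q^n$, and the constant in Theorem 3.4 has not been optimized. We also leave open whether bounded ratios $m_{n+1}/m_n$ can attain $\eta_+$ when $\gamma<1-1/K$. The necessity statements in Theorem 4.7(2) and (4) use an infinite-dimensional space, and the thresholds may differ in a fixed finite dimension.

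## References

[1] Y. Arfat, M.A.A. Khan, P. Kumam, *A hybrid steepest-descent approximants scheme for convex minimization over split equilibrium and fixed point problems*, Fixed Point Theory, **26**(2025), no. 2, 377-396.

[2] S. Bartz, M.N. Dao, H.M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim., **82**(2022), 351-373.

[3] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337 (2023).

[4] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[5] P.L. Combettes, I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., **425**(2015), 55-70.

[6] M. Freedman, G. Zames, *Logarithmic variation criteria for the stability of systems with time-varying gains*, SIAM J. Control, **6**(1968), 487-507.

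[7] P.E. Maingé, *Convex minimization over the fixed point set of demicontractive mappings*, Positivity, **12**(2008), 269-280.

[8] M. Nilsson, A. Åkerman, P. Giselsson, *Extending Douglas–Rachford splitting for convex optimization*, arXiv:2511.19637 (2025).

[9] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14**(1976), 877-898.

[10] M.G. Safonov, V.V. Kulkarni, *Zames–Falb multipliers for MIMO nonlinearities*, Internat. J. Robust Nonlinear Control, **10**(2000), 1025-1038.

[11] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).

[12] J.C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal., **45**(1972), 321-351.

[13] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

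[14] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, In: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications (D. Butnariu, Y. Censor, S. Reich, Eds.), Elsevier, (2001), 473-504.

[15] G. Zames, P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6**(1968), 89-108.
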